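\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assertion}{Assertion}

\DeclareMathOperator{\argmin}{argmin}
\DeclareMathOperator{\spa}{span}
\newcommand{\lng}{\langle}
\newcommand{\rng}{\rangle}
\newcommand{\R}{\mathbb R}
\newcommand{\mc}{\mathcal}
\newcommand{\si}{\sigma}
\newcommand{\Si}{\Sigma}

\begin{document}

\title{About the convexity of the kernel of the projection on a cone:
a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A.~B.~N\'emeth and S.~Z.~N\'emeth characterized the smooth, strictly convex
norms on $\R^n$ for which the projection onto every closed convex cone has a
convex kernel. This note gives a short, self-contained proof of their
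theorem. The kernel is written as an intersection of sets, each of which is
the sum of a ray and the kernel of the projection onto a line. Coherence of
the meridians of the unit sphere makes the latter kernels subspaces, and
convexity follows at once.
\end{abstract}

\section{Introduction}

By Moreau's theorem \cite{Moreau}, the Euclidean projection $P$ onto a closed
convex cone and its complement $I-P$ are mutually polar retractions on convex
cones. For the projection generated by another smooth, strictly convex norm,
the range of $I-P$ is still $\ker(P)$, but this cone may fail to be convex
\cite{KKL}.

A.~B.~N\'emeth and S.~Z.~N\'emeth \cite[Theorem 7]{NN} showed that all these
kernels are convex exactly when the normals of the unit sphere along each
meridian span a plane, and that it suffices to test intersections of two
halfspaces, called minimal wedges. Their proof has three stages. It finds the
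kernel for a halfspace, then finds the kernel for a wedge by moving a
supporting hyperplane continuously and following an arc on the sphere, and
finally passes to general cones. A.~B.~N\'emeth \cite{N1} recast these three
stages in uniformly convex, uniformly smooth Banach spaces, using the fact
that the duality mapping $J$ is a homeomorphism. The sequel \cite{N2} relies
on \cite{N1} for the last two stages, and adds that in dimension at least
three the property characterizes inner product spaces.

The proof below regards a cone as the union of its rays, rather than as an
intersection of halfspaces. The three stages are then replaced by one
observation: on a line, the derivative of the squared norm changes sign
exactly once. No kernel of a halfspace or of a wedge has to be determined, and
no arcs occur. We use neither the continuity nor the surjectivity of $J$, nor
the Farkas lemma, nor any characterization of inner product spaces.

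Section 2 fixes the terminology. Section 3 contains the standard facts about
the projection, with proofs, and the formula for its kernel. The theorem is
stated and proved in Section 4.

\section{Terminology}

We write $\lng\cdot,\cdot\rng$ for the standard inner product of $\R^n$. A
\emph{convex cone} is a nonempty set closed under addition and under
multiplication by the elements of $\R_+=[0,\infty)$. A \emph{minimal wedge}
is a cone
\[
\omega(a,b)=\{y\in\R^n:\lng a,y\rng\le0,\ \lng b,y\rng\le0\}
\]
with $a$ and $b$ linearly independent. It contains the subspace
$\{a,b\}^\perp$, its \emph{edge}.

Throughout, $\si$ is a (symmetric) norm on $\R^n$ with unit sphere $\Si$. It
is assumed \emph{strictly convex}, that is, $\Si$ contains no segment, and
\emph{smooth}, that is, $\Si$ has only one supporting hyperplane at each of
its points. For a closed convex cone $\mc C$ put
\[
P_{\mc C}x=\argmin\{\si(x-c):c\in\mc C\},\qquad R_{\mc C}=I-P_{\mc C},
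\]
and $\ker(P_{\mc C})=\{x:P_{\mc C}x=0\}$. The minimum point exists by
compactness and is unique by strict convexity. The following notions are
taken from \cite{NN}.

\begin{definition}
$\,$
\begin{enumerate}[(i)]
\item Two continuous idempotent mappings of $\R^n$ which fix $0$ and have sum
$I$ are \emph{mutually polar retractions}. They are retractions \emph{on
convex cones} if both ranges are convex cones.
\item A mapping $A$ is \emph{convex additive} on $\mc M$ if
$A(tx+(1-t)y)=tAx+(1-t)Ay$ whenever $x,y\in\mc M$ and $t\in[0,1]$.
\item A \emph{meridian} is a set $\Si\cap\mc D$, where $\mc D$ is a two
dimensional subspace. It is \emph{coherent} if the normals of $\Si$ at its
points span a two dimensional subspace.
\end{enumerate}
\end{definition}

\section{The projection and its kernel}

\subsection{Standard facts}

Let $f=\frac12\si^2$. This function is strictly convex: for $x\ne y$ and
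$0<t<1$ we have
\[
\si(tx+(1-t)y)^2\le\big(t\si(x)+(1-t)\si(y)\big)^2
\le t\si(x)^2+(1-t)\si(y)^2,
\]
where the first inequality is strict if $\si(x)=\si(y)$, and the second is
strict otherwise.

Smoothness says that $\si$ has a unique subgradient at each $x\ne0$, and a
finite convex function is differentiable wherever its subgradient is unique
\cite[Theorem 25.1]{Rock}. Hence $f$ is differentiable everywhere, with
gradient $0$ at the origin. The mapping $J=\nabla f$ is the \emph{duality
mapping}. For $x\in\Si$ the vector $Jx$ is a nonzero normal of $\Si$ at $x$,
and $f(tx)=t^2f(x)$ gives
\begin{equation}\label{hom}
J(tx)=tJx,\quad\forall x\in\R^n,\ \forall t\in\R.
\end{equation}

\begin{assertion}\label{line}
If $x,c\in\R^n$ and $c\ne0$, then $t\mapsto\lng J(x+tc),c\rng$ is strictly
increasing on $\R$ and has a zero.
\end{assertion}

\begin{proof}
It is the derivative of $t\mapsto f(x+tc)$, which is strictly convex and
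tends to $+\infty$ as $|t|\to\infty$.
\end{proof}

Taking $c=y-x$ shows that $Jx\ne Jy$ for $x\ne y$. By \eqref{hom}, $Ju=tJv$
therefore implies $u=tv$. So, if $u,v$ is a basis of a plane $\mc D$, then
$Ju,Jv$ are linearly independent. Since the normals along $\Si\cap\mc D$ have
the same span as $J(\mc D)$, we get
\begin{equation}\label{coh}
\Si\cap\mc D\textrm{ is coherent}\iff J(\mc D)\subseteq\spa\{Ju,Jv\}.
\end{equation}

The next lemma is known. The argument for $PR=0$ is that of
\cite[Theorem 1]{NN}, and \eqref{ker} is the usual first order optimality
condition; see \cite[Theorem 5]{FN} and \cite[Corollary 2]{N1}.

\begin{lemma}\label{basic}
For every closed convex cone $\mc C$, the mappings $P=P_{\mc C}$ and
$R=R_{\mc C}$ are mutually polar retractions with ranges $\mc C$ and
$\ker(P)$, and
\begin{equation}\label{ker}
\ker(P)=\{x\in\R^n:\lng Jx,c\rng\le0,\ \forall c\in\mc C\}.
\end{equation}
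\end{lemma}

\begin{proof}
Clearly $P0=0$, $P^2=P$ and $P(\R^n)=\mc C$. If $x_k\to x$, then $(Px_k)$ is
bounded, because $\si(x_k-Px_k)\le\si(x_k)$. Each of its cluster points
minimizes $\si(x-\cdot)$ on $\mc C$, and so equals $Px$. Thus $P$ and $R$ are
continuous. From $Px+\mc C\subseteq\mc C$ we get $\si(Rx)\le\si(Rx-c)$ for
all $c\in\mc C$, that is, $PRx=0$. So $R$ maps into $\ker(P)$, on which it is
the identity.

If $Px=0$ and $c\in\mc C$, then $f(x-tc)\ge f(x)$ for $t\ge0$, and
differentiation at $t=0$ gives $\lng Jx,c\rng\le0$. Conversely, if this
inequality holds for all $c\in\mc C$, then by convexity
$f(x-c)\ge f(x)-\lng Jx,c\rng\ge f(x)$, so $Px=0$.
\end{proof}

\subsection{A formula for the kernel}

For $c\in\R^n$ let
\[
\mc N_c=\{x\in\R^n:\lng Jx,c\rng=0\}.
\]
By \eqref{ker}, this is the kernel of the projection onto $\R c$.

\begin{proposition}\label{rays}
For every closed convex cone $\mc C$,
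\begin{equation}\label{key}
\ker(P_{\mc C})=\bigcap_{c\in\mc C}\,(\mc N_c-\R_+c).
\end{equation}
\end{proposition}

\begin{proof}
By Assertion \ref{line}, $\lng Jx,c\rng\le0$ holds if and only if
$x+tc\in\mc N_c$ for some $t\ge0$. (For $c=0$ both conditions always hold.)
Now apply \eqref{ker}.
\end{proof}

\begin{remark}\label{birk}
The relation $x\in\mc N_c$ means that $\si(x)\le\si(x+tc)$ for all $t\in\R$.
This is the Birkhoff--James orthogonality $x\perp c$. The idea of moving $x$
along $c$ until it becomes orthogonal to $c$ is classical; see James
\cite{James1}. Formula \eqref{key} records the direction of this move.
\end{remark}

\section{Global bipolar norms}

\begin{theorem}[A.~B.~N\'emeth and S.~Z.~N\'emeth]\label{main}
For a smooth, symmetric, strictly convex norm $\si$ on $\R^n$, each of the
following conditions implies the others.
\begin{enumerate}[(i)]
\item For every closed convex cone $\mc C$, the mappings $P_{\mc C}$ and
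$R_{\mc C}$ are mutually polar retractions on convex cones.
\item For every closed convex cone $\mc C$, the set $\ker(P_{\mc C})$ is
convex.
\item For every closed convex cone $\mc C$, the mapping $P_{\mc C}$ is convex
additive on $R_{\mc C}(\R^n)$.
\item Every meridian of $\Si$ is coherent.
\item For every minimal wedge $\omega$, the mappings $P_\omega$ and
$R_\omega$ are mutually polar retractions on convex cones.
\end{enumerate}
\end{theorem}

\begin{proof}
(i)$\iff$(ii)$\iff$(iii). By Lemma \ref{basic}, (i) only asks that
$R_{\mc C}(\R^n)=\ker(P_{\mc C})$ be a convex cone. This set is closed under
nonnegative multiples by \eqref{hom} and \eqref{ker}, so (i) is equivalent to
(ii). For $x,y$ in the kernel, the identity in (iii) reads
$P_{\mc C}(tx+(1-t)y)=0$, which is again (ii).

\medskip
(i)$\implies$(v). A minimal wedge is a closed convex cone.

\medskip
(v)$\implies$(iv). Let $u,v$ be linearly independent and
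$x=\alpha u+\beta v$. By \eqref{coh} we must show that $Jx\in\spa\{Ju,Jv\}$.
Changing the sign of $u$ or $v$ does not change this span, so we may assume
$\alpha,\beta\ge0$. Take the minimal wedge $\omega=\omega(Ju,Jv)$. By
\eqref{ker}, $u$ and $v$ belong to $\ker(P_\omega)$, and by (v) so does $x$.
By \eqref{ker} again, $\lng Jx,\cdot\rng$ is nonpositive on $\omega$. It
therefore vanishes on the subspace $\{Ju,Jv\}^\perp\subseteq\omega$, which
means that $Jx\in\spa\{Ju,Jv\}$.

\medskip
(iv)$\implies$(ii). Each $\mc N_c$ is a subspace. Indeed, it contains $0$ and
is closed under real multiples by \eqref{hom}; and if $u,v\in\mc N_c$ are
linearly independent, then \eqref{coh} gives
$J(u+v)\in\spa\{Ju,Jv\}\subseteq\{c\}^\perp$, so $u+v\in\mc N_c$. Hence each
$\mc N_c-\R_+c$ is convex, and by \eqref{key} so is $\ker(P_{\mc C})$.
\end{proof}

\begin{remark}
The wedge $\omega(Ju,Jv)$ is borrowed from \cite{NN} and \cite{N1}, where it
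serves to pass from wedges to general cones. What those papers obtain by
moving a supporting hyperplane is the step from coherence to convexity. Here
\eqref{key} gives that step for all cones at once.
\end{remark}

A norm satisfying (i) is called \emph{global bipolar} in \cite{NN}. The
subspaces $\mc N_c$ also lead directly to the description of these norms
found in \cite{N2}. For this, and only for this, we quote a theorem of James
\cite{James2}: a real normed space of dimension at least three in which
$x\perp c$ and $y\perp c$ always imply $(x+y)\perp c$ is an inner product
space.

\begin{corollary}
If $n\ge3$, then $\si$ is global bipolar if and only if
$\si(x)^2=\lng Ax,x\rng$ for a symmetric positive definite matrix $A$.
\end{corollary}

\begin{proof}
For such a norm $J=A$ is linear, so all meridians are coherent by
\eqref{coh}. Conversely, if $\si$ is global bipolar, then every $\mc N_c$ is
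a subspace by the proof of Theorem \ref{main}. By Remark \ref{birk}, the
theorem of James applies.
\end{proof}

\end{document}
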